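# THE CRITICAL INDEX ROUTINE IS EXPONENTIAL UNDER EVERY SELECTION RULE

Claude

*Autonomous unpublished manuscript*

The algorithm of Murty and Fathi for the nearest point in a simplicial cone rests on a routine for finding a critical index. The routine leaves open which improving generator is brought in. We ask whether this freedom can be used to make it fast, and show that in exact arithmetic it cannot. For every $d\ge1$ there is a rational problem of order $8d+1$ on which every execution makes exactly $2^{d+1}-2$ rounds, each ending on a new projection face. Deciding whether the routine can return a given index is PSPACE-complete, and remains PSPACE-hard on problems where all executions return the same index. Ill conditioning is necessary for long executions: if the generators have unit length and their Gram matrix has least eigenvalue $\lambda$, every execution makes $O(n^3\lambda^{-1}\log(2n/\lambda))$ rounds.

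*Key words:* Simplicial Cone, Nearest Point, Critical Index, Projection Face, Selection Rule, PSPACE-completeness.

## 1. Introduction

Let $A$ be a nonsingular matrix of order $n$ with columns $A_{\cdot j}$, and let $b\in\mathbb R^n$. The *nearest point problem* $[A;b]$ asks for the point of $\mathrm{Pos}(A)=\{A\alpha:\alpha\ge0\}$ closest to $b$. It is the quadratic program

$$\text{minimize } f(\alpha)=\tfrac12\|A\alpha-b\|^2\quad\text{subject to }\alpha\ge0, \tag{1}$$

or equivalently a linear complementarity problem with the positive definite matrix $A^TA$. If $\alpha^*$ solves (1), an index $j$ with $\alpha_j^*>0$ is called *critical*. Knowing one critical index lowers the order of the problem by one.

Murty and Fathi [14] gave a routine which either solves (1) or returns a critical index. It brings in improving generators one at a time by two-dimensional projections, and projects on the span of its current set only when no improving generator is left outside. Any improving generator may be brought in. They proved finite termination, and on random problems they counted fewer operations than for Wolfe's method [18]. It is natural to ask whether some rule for this choice makes the routine polynomial, and whether one can tell in advance which critical index it will return.

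We show that on suitable problems all executions pass through the same exponentially long sequence of faces (Theorem 2). Predicting the returned index is PSPACE-hard whatever the rule (Theorem 3), although the set of all critical indices can be computed in polynomial time [11]. The rule may be randomized, use the whole history, or know the solution.

Exponential examples for complementary pivot methods are due to Murty [13] and, for positive definite symmetric matrices, to Fathi [7]. De Loera, Haddock and Rademacher [4] showed that Wolfe's method is exponential under the minimum norm insertion rule. Disser and Mosis [6] recently obtained lower bounds for many further rules by embedding the simplex method, and proved that it is PSPACE-hard to decide whether Wolfe's own rule ever inserts a given point. These results treat one rule at a time, as do the hardness results for the simplex method in [1, 8]. Hardness of predicting an output is also known for the Lemke–Howson algorithm [10].

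Lower bounds for all rules were obtained for the classical active-set method by Disser and Mosis [5] and by Bach, Disser, Huiberts and Mosis [3]. They concern nonconvex problems, such as maximizing a convex quadratic. We know of no earlier exponential bound for all rules in strictly convex quadratic minimization, for a method which leaves the entering index free. Our proof uses the particular structure of the routine of [14], and does not settle the corresponding question for Wolfe's method or the classical active-set method.

The construction and its consequences are in Section 2, which ends with an upper bound in terms of conditioning. Section 3 returns to the comparison with Wolfe's method.

## 2. A family of hard problems

### 2.1. Definitions and notation

Write $w=A^T(A\alpha-b)$ for the gradient of $f$. For $\bar x=A\alpha$, let $N(\bar x)=\{j:w_j<0\}$. For a set $I$ of indices, let $b(I)$ be the orthogonal projection of $b$ on the span of the columns indexed by $I$. These columns generate a *projection face* if $b(I)$ has nonnegative coefficients.

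**The routine** [14, Section 2.3]. It is assumed that $b\notin\mathrm{Pos}(A)$ and that $0$ is not the nearest point. The current point $\bar x$ starts as a point closest to $b$ on the union of the rays of the columns. The current set $I$ starts as the index of that ray.

*Step 1.* If $N(\bar x)=\emptyset$, stop; $\bar x$ is the nearest point. If $N(\bar x)=\{j\}$, stop and return $j$, which is critical by [14, Theorem 1]. Otherwise go to Step 2 if $N(\bar x)\not\subset I$, and to Step 3 if $N(\bar x)\subset I$.

*Step 2.* Choose any $g\in N(\bar x)\setminus I$ and insert it in $I$. Replace $\bar x$ by the projection of $b$ on the span of $\bar x$ and $A_{\cdot g}$. Go to Step 1.

*Step 3.* If $b(I)$ has nonnegative coefficients, set $\bar x=b(I)$ and go to Step 1. Otherwise go to Step 4.

*Step 4.* Move $\bar x$ towards $b(I)$ as far as its coefficients stay nonnegative. Delete from $I$ any one index whose coefficient is now zero. Go to Step 3.

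An *execution* is a run in exact arithmetic with any admissible choices. A *round* is completed each time Step 3 returns to Step 1. No step increases $\|b-\bar x\|$, and $\bar x^T(b-\bar x)=0$ at every visit to Step 1.

**A process on graphs.** Let $G$ be a directed graph on the vertices $1,\dots,m$ whose arcs $i\to j$ all have $i<j$. Each vertex is *active* or *passive*, and no arc leaves a passive vertex. There are $m'\ge1$ active vertices. They carry a linear order, called *priority*, which need not agree with the numbering.

A *state* is a set $S$ of vertices with no arc between two of its members. A vertex is *free* in $S$ if it is not in $S$ and receives no arc from $S$. The process starts at $S=\emptyset$ and halts when no active vertex is free. Otherwise, let $k$ be the first free active vertex in priority, and let $O$ be the set of free passive vertices. The process *moves* to

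$$S'=(S\cup O\cup\{k\})\setminus\{j:k\to j\}, \tag{2}$$

and we say that $k$ *enters*. Every arc inside $S\cup O\cup\{k\}$ leaves $k$, so $S'$ is a state.

**The problem of a graph.** Take a variable $z_j$ for each vertex and a second variable $z'_k$ for each active vertex. List them as $v_1,\dots,v_\nu$, where $\nu=m+m'$, in the following order: first the $z_j$ of the passive vertices, then the pairs $z_k,z'_k$ of the active vertices in order of priority. Take further variables $a,u_1,\dots,u_\nu$. These $n=2\nu+1$ variables form $\alpha$, and we use their names as indices. Put

$$\varepsilon=2^{-10m},\qquad \delta=\varepsilon^{2m+1},\qquad K_g=\delta^{-3g},\qquad H=\delta^{-4}K_\nu .$$

With $z'_j=0$ for passive $j$, define

$$y_j=z_j+z'_j,\qquad \xi_j=y_j+2\sum_{i\to j}y_i,\qquad P=\sum_{j=1}^m(4\varepsilon^2)^j\xi_j .$$

The *problem of $G$* is the problem $[A;b]$ in which the components of $A\alpha-b$ are

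$$\begin{aligned}
&a-H,\\
&\varepsilon^j(\xi_j-1+4^jm') &&(1\le j\le m),\\
&\rho_k=\delta^2z'_k-\delta P+\delta^{-1} &&(k\text{ active}),\\
&r_g=K_gv_g-u_g+1 &&(1\le g\le\nu).
\end{aligned} \tag{3}$$

These components determine $a,y,z',z,u$ in turn, so $A$ is nonsingular. The data are rational, have $O(m^3)$ bits each, and are computable in polynomial time.

Let $F(v)$ be half the sum of the squares of the components in the two middle lines of (3). Then

$$f=\tfrac12(a-H)^2+F(v)+\tfrac12\sum_g r_g^2,\qquad w_{v_g}=\partial_gF+K_gr_g,\qquad w_{u_g}=-r_g .$$

Restricted to those two lines, each column of $A$ has length at most 1. Hence every second derivative of $F$ has absolute value at most 1. In the estimates we use $1000\nu\delta<1$ without comment.

Each part of (3) has its own task. The forms $\xi_j$ make faces behave like states; when all arcs are present, they are the rows of Murty's triangular example [13]. The variables $a$ and $u_g$ make the steps of Step 2 tiny and almost independent of one another. The variables $z'_k$ make Step 4 discard every newly inserted active vertex except the first in priority.

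### 2.2. Some results

**Lemma 1.** *Let $U$ be a set of vertices and $D$ a set of active vertices in $U$. Let $v$ minimize $F$, without sign constraints, when all variables except $z_j$ $(j\in U)$ and $z'_k$ $(k\in D)$ are held at zero. Define $y_j^*=0$ for $j\notin U$, and*

$$y_j^*=1-4^j|D|-2\sum_{i\to j}y_i^*\qquad(j\in U).$$

*Then $|v_g|\le3\delta^{-3}$ for all $g$, and the following hold.*

(i) *If $D\ne\emptyset$, then $z'_k\le-1$ for $k\in D$, and $z_j\le-1$ for $j\in U\setminus D$.*

(ii) *If $D=\emptyset$, then $|z_j-y_j^*|\le\frac14$ for all $j$.*

(iii) *Let $D=\emptyset$ and let $U$ be a state. The derivative of $F$ in each variable held at zero has absolute value in $[\delta/2,1)$. It is negative exactly for the variables of the free vertices. For free $j$, the derivative in $z_j$ is within $\varepsilon^{2j}/4$ of $-\varepsilon^{2j}$, and the derivative in $z'_j$, if $j$ is active, is larger.*

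**Proof.** Put $\mu=\sum_k(1-\delta\rho_k)$, summed over the active vertices. Differentiation gives

$$\varepsilon^{-2i}\frac{\partial F}{\partial z_i}=(\xi_i-1+4^i\mu)+2\sum_{j:\,i\to j}\varepsilon^{2(j-i)}(\xi_j-1+4^j\mu),\qquad
\frac{\partial F}{\partial z'_k}=\frac{\partial F}{\partial z_k}+\delta^2\rho_k . \tag{4}$$

So $\rho_k=0$ for $k\in D$, while $\rho_k=\delta^{-1}-\delta P$ for the other active $k$. Thus $\mu=|D|+(m'-|D|)\delta^2P$.

Let $Y=\max|y_j|$. Then $|\xi_j|\le2mY$, $|P|\le\varepsilon Y$, and $|\xi_j-1+4^j\mu|\le2m4^m(1+Y)$. By (4),

$$\varepsilon^{-2i}\frac{\partial F}{\partial z_i}=\xi_i-1+4^i|D|+\eta_i,\qquad |\eta_i|\le9m4^m\varepsilon^2(1+Y)\le\varepsilon(1+Y). \tag{5}$$

The left side vanishes for $i\in U$. Induction on $i$ therefore gives $|y_i-y_i^*|\le3^{i-1}\varepsilon(1+Y)$.

If $D=\emptyset$, induction gives $|y_j^*|\le3^{j-1}$. If $D\neq\emptyset$, it gives $-4^j|D|\le y_j^*\le-3$ for $j\in U$. For the upper bound, note that

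$$y_j^*\le1-4^j|D|+2|D|\,\frac{4^j-4}{3}=1-|D|\,\frac{4^j+8}{3}.$$

In both cases $|y_j^*|\le m4^m$. It follows that $1+Y\le2m4^m$, and then

$$|y_i-y_i^*|\le\frac1{16m},\qquad|\eta_i|\le\frac18,\qquad|P|\le1 .$$

For $k\in D$ we have $z'_k=P/\delta-\delta^{-3}\in[-2\delta^{-3},-1]$. This proves (i), (ii) and the bound on $|v_g|$.

In case (iii), $y^*$ is the indicator vector of $U$. Let $j\notin U$ receive $t$ arcs from $U$. By (5), $\varepsilon^{-2j}\partial F/\partial z_j$ is within $\frac14$ of $2t-1$, and $t=0$ exactly when $j$ is free. For every active $k$ we have $\delta^2\rho_k\in[\delta/2,2\delta]$, and $2\delta\le\varepsilon^{2m}/4$. The assertions about the variables $z'_k$ now follow from (4).

Suppose that $I$ contains $a$ and every $u_g$. Then

$$b(I)\text{ has }a=H\text{ and all }r_g=0,\text{ and its }v\text{ minimizes }F\text{ over the }v_g\text{ in }I. \tag{6}$$

Taking all indices, Lemma 1(i) shows that $b\notin\mathrm{Pos}(A)$.

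For a state $S$, let $I(S)$ consist of $a$, all $u_g$, and the $z_j$ with $j\in S$. Let $v(S)$ be the corresponding minimizer of $F$. By Lemma 1(ii), its coordinates $z_j$, $j\in S$, lie in $[\frac34,\frac54]$. So $I(S)$ generates a projection face. By Lemma 1(iii),

$$N\big(b(I(S))\big)\text{ is the set of variables }z_j,z'_j\text{ of the vertices free in }S. \tag{7}$$

Write $b=(H,b')$. From (3), $\|b'\|\le\delta^{-2}$. The column of $a$ is the first unit vector and is orthogonal to all other columns. Since $H>\|b'\|$, the routine starts with $I=\{a\}$ and $\bar x=(H,0)$.

**Lemma 2.** *Let a round begin at $I(S)$, or let it be the first round and $S=\emptyset$. Suppose that some active vertex is free in $S$. Put $\omega=\nabla F(v(S))$ and $R=\{g:\omega_g<0\}$. Then every execution reaches Step 3 without stopping, with current set $I(S)\cup\{v_g:g\in R\}$. At that moment $a>0$ and*

$$\frac{\delta}{10}\le K_g^2v_g\le3\quad(g\in R),\qquad \frac23\le z_j\le\frac43\quad(j\in S),\qquad|r_g|\le\frac12\quad(\text{all }g). \tag{8}$$

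**Proof.** Write $\bar x=(a,x')$. Since $\|b-\bar x\|\le\|b'\|$, we have $a\ge H/2$ and $\|x'\|\le2\|b'\|$. At Step 1, orthogonality gives

$$a\,|H-a|=|x'^T(b'-x')|\le2\|b'\|^2 .$$

So $\sigma=a/H$ satisfies $|\sigma-1|\le\theta$, where $\theta=\delta^3/K_\nu$.

Step 2 multiplies all existing coefficients by a common factor and creates one new coefficient. The round begins with $a=H$, so the product of these factors is $\sigma$. Between any two visits to Step 1 in this round, an existing coefficient is therefore multiplied by a ratio of two values of $\sigma$. This ratio is within $3\theta$ of 1.

We prove by induction that each $v_g$ inserted in this round has $g\in R$, is inserted when $u_g$ is already in $I$, and satisfies $\delta/8\le K_g^2v_g\le2$ just after its insertion.

Assume this for the insertions made so far. The first bound in (8) then holds for the inserted variables. Hence $\|v-v(S)\|_1\le\nu(3\delta^6+2\theta)\le\delta^2$, and

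$$|\partial_hF(v)-\omega_h|\le\delta^2\quad\text{for all }h. \tag{9}$$

If $u_h\in I$, then $r_h$ was zero either at the beginning of the round or just after $u_h$ was inserted. For $v_h\in I(S)$ this gives $r_h=1-\sigma$. For any other $v_h$, the value of $u_h$ was 1 at that time, so

$$|r_h-K_hv_h|=|1-u_h|\le3\theta. \tag{10}$$

Consider a variable $v_h\notin I$. If $u_h\notin I$, then $r_h=1$ and $w_{v_h}>0$. If $u_h\in I$, then (9) and (10) give $|w_{v_h}-\omega_h|\le2\delta^2$, so $w_{v_h}$ has the sign of $\omega_h$ by Lemma 1(iii). Thus $v_h$ can be inserted exactly when $h\in R$ and $u_h\in I$.

Just after its insertion, $w_{v_h}=0$. Estimate (9) applies to the new vector with its entry $v_h$ set to zero, and (10) still holds. Therefore

$$\big|(K_h^2+\partial_h^2F)\,v_h+\omega_h\big|\le2\delta^2 .$$

Since $\delta/2\le-\omega_h<1$ and $0\le\partial_h^2F\le1$, we get $\delta/8\le K_h^2v_h\le2$. This completes the induction.

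Next, for each $g\in R$, one of $u_g,v_g$ belongs to $N(\bar x)$ at every visit to Step 1. If $u_g\notin I$, then $w_{u_g}=-1$. If $u_g\in I$ and $v_g\notin I$, then $w_{v_g}<0$. If both are in $I$, then $r_g\ge\delta/(10K_g)-3\theta>0$, so $w_{u_g}<0$.

A free active vertex contributes two indices to $R$. Hence $|N(\bar x)|\ge2$, and the routine does not stop. Every $u_g$ outside $I$ lies in $N(\bar x)$, so Step 2 is repeated until $I$ is the stated set. The bounds (8) follow from the estimates above.

**Lemma 3.** *Under the hypotheses of Lemma 2, every execution completes the round with current set $I(S')$, where $S'$ is given by (2).*

**Proof.** By (6), Step 4 preserves $a>0$ and $|r_g|\le\frac12$. Hence $u_g=1+K_gv_g-r_g\ge\frac12$ as long as $v\ge0$. Only the variables $v_g$ can therefore cause Step 4 to be taken, or be deleted in it.

Let $k$ be the first free active vertex, and let $z'_k=v_t$. We claim that the variables $v_g$ with $g\in R$, $g\ge t$, are deleted first, in decreasing order of $g$. We also claim that during these deletions the remaining variables satisfy

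$$\frac{\delta}{20}\le K_h^2v_h\le4\quad(h\in R),\qquad\frac12\le z_j\le2\quad(j\in S). \tag{11}$$

Suppose that this holds so far, and that $g\ge t$ is the largest remaining index in $R$. Each $z'_j$ is listed after $z_j$, so the current set has the form considered in Lemma 1, with $k\in D$. The variable $v_g$ is either $z'_j$ with $j\in D$, or $z_j$ with $j\in U\setminus D$. By Lemma 1(i), its coefficient in $b(I)$ is at most $-1$.

So Step 4 is taken, and $v_g$ vanishes after a fraction $\tau\le v_g\le4K_g^{-2}$ of the way to $b(I)$. Up to that point, every other $v_h$ changes by at most

$$4K_g^{-2}(3\delta^{-3}+2)\le16\,\delta^{-3}K_g^{-2}.$$

This is at most $16\delta^3$, and for $h<g$ it is at most $16\delta^3K_h^{-2}$. There are at most $\nu$ such steps, and $16\nu\delta^3\le\delta/20$. So (8) implies that (11) persists, and $v_g$ is the only variable that vanishes. This proves the claims.

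The variables $v_g$ now left in $I$ are the $z_j$ with $j\in S\cup O\cup\{k\}$, and all are positive. Let $S'\subset U\subset S\cup O\cup\{k\}$. All arcs inside $U$ leave $k$, so in Lemma 1 with $D=\emptyset$ we have $y^*=1$ on $S'$ and $y^*=-1$ on $U\setminus S'$.

By Lemma 1(ii), Step 4 is taken as long as $U\ne S'$. It keeps the coefficients on $S'$ positive, and so deletes a member of $U\setminus S'$. When $U=S'$, Step 3 completes the round.

**Theorem 1.** *Let the process on $G$ pass through the states $\emptyset=S_0,S_1,\dots,S_T$ and halt. In every execution on the problem of $G$, round $t$ ends with current set $I(S_t)$, for $1\le t\le T$. If no vertex is free in $S_T$, the routine then stops with the nearest point. If exactly one vertex $j$ is free in $S_T$, it stops and returns $z_j$.*

**Proof.** Apply Lemmas 2 and 3 to each move, and (7) to $S_T$. A vertex free in $S_T$ is passive, so it has only one variable.

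### 2.3. Graphs for counting and for evaluating formulas

The first graph repeats a smaller computation after erasing it, a pattern also used in [4].

**Theorem 2.** *For each $d\ge1$ there is a rational problem of order $n=8d+1$, with entries of $O(d^3)$ bits, on which every execution completes exactly $2^{d+1}-2$ rounds. It then stops with the nearest point, without returning a critical index.*

**Proof.** Take active vertices $p_i,q_i$ for $1\le i\le d$, and call $i$ their *level*. The priority is $p_1,q_1,\dots,p_d,q_d$. The arcs are $q_i\to p_i$, and $p_i\to p_j$, $p_i\to q_j$ for $j<i$. Number the vertices in the order $q_d,p_d,\dots,q_1,p_1$.

Suppose that the state contains no vertex of level at most $i$, and no $p_h$ with $h>i$. We claim that the next $2^{i+1}-2$ moves affect only these levels, and leave $q_1,\dots,q_i$ in the state with no vertex of these levels free.

This is trivial for $i=0$. For $i\ge1$, the process first makes the $2^i-2$ moves for level $i-1$. Then $p_i$ enters, empties the lower levels, and keeps their vertices from being free. Then $q_i$ enters and removes $p_i$. The $2^i-2$ moves are then repeated, which proves the claim.

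Take $i=d$ and apply Theorem 1, with $m=2d$ and $\nu=4d$.

**Theorem 3.** *Given rational $A$, $b$ and an index $j$, it is PSPACE-complete to decide whether some execution returns $j$. The question remains PSPACE-hard on problems for which all executions return the same index.*

**Proof.** Let $\varphi_0(x_1,\dots,x_d)$ be given by a circuit of NOR gates, with $d$ even. Define

$$\varphi_i(x_{i+1},\dots,x_d)=\mathrm{NOR}\big(\varphi_{i-1}(0,x_{i+1},\dots,x_d),\ \varphi_{i-1}(1,x_{i+1},\dots,x_d)\big).$$

Then $\varphi_d$ is the truth value of $\forall x_d\exists x_{d-1}\cdots\forall x_2\exists x_1\,\varphi_0$, which is PSPACE-hard to compute [16].

We build a graph with two passive vertices $o_0,o_1$. Its active vertices, in order of priority, are:

- $p_{d+1}$;
- level 0, consisting of the gates in topological order, ending with the output gate $s_0$, and then a vertex $c_0$;
- for $i=1,\dots,d$, level $i$, consisting of $p_i,q_i,e_i,s_i,c_i,\ell_i$;
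- $q_{d+1}$.

The arcs are:

- the wires of the circuit, with $q_i$ in place of the input $x_i$;
- for $1\le i\le d+1$, the arc $q_i\to p_i$, and arcs from $p_i$ to all vertices of level less than $i$ other than the $\ell_h$;
- $c_i\to s_i$ for $0\le i\le d$;
- $s_{i-1}\to\ell_i\to e_i\to s_i$ for $1\le i\le d$;
- $e_d\to o_0$ and $s_d\to o_1$.

All arcs go forward in the following order, which we use as the numbering:

$$q_{d+1},p_{d+1},\dots,q_1,p_1,\quad c_0,\dots,c_d,\quad\text{the gates},\quad\ell_1,e_1,s_1,\dots,\ell_d,e_d,s_d,\quad o_0,o_1 .$$

The first move brings in $p_{d+1},o_0,o_1$. Next $\ell_1,\dots,\ell_d$ enter. Then $q_{d+1}$ enters and removes $p_{d+1}$, and neither of these two is ever free again.

From this point on, call a state *ready for level $i$* if it contains no $p_h$ with $h>i$, and its vertices of level at most $i$ are exactly $\ell_1,\dots,\ell_i$. For $i<h\le d$, set $x_h=1$ if $q_h$ is in the state and $x_h=0$ otherwise.

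We claim that from a ready state the process makes a sequence of moves, an *$i$-pass*, with these properties:

(a) only vertices of level at most $i$ enter;

(b) $s_i$ enters during the pass if and only if $\varphi_i(x_{i+1},\dots,x_d)=1$;

(c) at the end, no vertex of level at most $i$ is free, the state contains $\ell_1,\dots,\ell_i$, and it does not contain $s_i$.

The only arc from these levels to an active vertex of a higher level is $s_i\to\ell_{i+1}$. So a pass changes nothing else at the higher levels.

For $i=0$, the gates are taken in topological order, and a gate enters exactly when none of its inputs is in the state. Thus the gates of value 1 enter. Then $c_0$ enters, removes $s_0$ if it is present, and keeps it from being free.

For $i\ge1$, there is first an $(i-1)$-pass with $x_i=0$. Then $p_i$ enters and removes every lower vertex except $\ell_1,\dots,\ell_{i-1}$, leaving no lower vertex free. Then $q_i$ enters and removes $p_i$. The state is again ready for level $i-1$, and a second pass follows with $x_i=1$.

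None of $e_i,s_i,c_i,\ell_i$ has entered so far, because a vertex of earlier priority was always free. Hence $\ell_i$ is still present exactly when $s_{i-1}$ entered in neither pass, that is, when $\varphi_i=1$.

If $\varphi_i=1$, then $e_i$ is not free. So $s_i$ enters, and then $c_i$ enters and removes it. If $\varphi_i=0$, then $e_i$ enters and keeps $s_i$ from being free. Then $c_i$ enters, and finally $\ell_i$ enters and removes $e_i$. In both cases (a)–(c) hold, and the claim is proved.

The process halts after one $d$-pass. If $\varphi_d=1$, then $s_d$ removes $o_1$, and $o_1$ becomes free only when the last move removes $s_d$. Meanwhile $o_0$ stays in the state. If $\varphi_d=0$, the same happens with $e_d$ in place of $s_d$ and with $o_0,o_1$ exchanged. By Theorem 1, every execution returns $z_{o_1}$ in the first case and $z_{o_0}$ in the second. This proves hardness.

For membership, guess an execution round by round. At the beginning of a round only $I$ need be stored, since $\bar x=b(I)$. A round has $O(n)$ steps. Each test in it asks for the sign of a number obtained from the data by polynomially many arithmetic operations, and such signs can be computed in polynomial space [2]. Nondeterministic polynomial space equals PSPACE, which completes the proof.

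### 2.4. Discussion

The complete algorithm of [14] begins by applying the routine to the given problem. So Theorem 2 applies to it, and its dimension reduction is never used on those problems.

The matrices in (3) are very ill conditioned. The next result shows that this cannot be avoided. Its proof follows the plan used by Fujishige, Kitahara and Végh [9] for other methods: linear convergence, followed by the permanent identification of one positive variable after another. The additional point is that Step 2 guarantees progress whatever the rule. Positive scaling of the columns does not change the executions.

**Theorem 4.** *Let the columns of $A$ have unit length, and let $\lambda$ be the least eigenvalue of $A^TA$. For every $b$ to which the routine applies, every execution completes at most $nB$ rounds, where $B=\lceil n^2\lambda^{-1}\ln(4n^2/\lambda)\rceil$.*

**Proof.** Consider a completed round, beginning at $x^0=A\alpha=b(I)$ with gradient $w$. Put $\Delta=f(\alpha)-f(\alpha^*)>0$ and $\gamma=\max_j(-w_j)>0$. Since $w$ vanishes on $I$ and $\alpha$ vanishes off $I$,

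$$\Delta=-w^T(\alpha^*-\alpha)-\tfrac12\|A(\alpha^*-\alpha)\|^2\le\gamma\sqrt n\,\|\alpha^*-\alpha\|-\tfrac\lambda2\|\alpha^*-\alpha\|^2\le\frac{n\gamma^2}{2\lambda}.$$

Let $x^1,x^2,\dots$ be the points, at most $n$ in number, produced by Step 2 in this round. An index attaining $\gamma$ lies outside $I$. It is either inserted, or has nonnegative derivative when Step 3 is reached. In both cases its derivative is nonnegative at some $x^i$, so $\|x^i-x^0\|\ge\gamma$.

Each projection lowers $f$ by $\frac12\|x^h-x^{h-1}\|^2$. The round therefore lowers $f$ by at least $\gamma^2/(2n)\ge\lambda\Delta/n^2$. After $B$ rounds, and at all later times, the gap is less than $\lambda\Delta/(4n^2)$.

Optimality of $\alpha^*$ gives $\|A(\alpha-\alpha^*)\|\le\sqrt{2\Delta}$. So $|w_j|\le\sqrt{2\Delta}$ for each critical $j$. By convexity, $\Delta\le-\sum_{j\notin I}w_j\alpha_j^*$. Hence some $j\notin I$ has $\alpha_j^*\ge\sqrt{\Delta/2}\,/n$.

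Any $\alpha'\ge0$ with gap less than $\lambda\Delta/(4n^2)$ satisfies $\|\alpha'-\alpha^*\|<\sqrt{\Delta/2}\,/n$, and so has $\alpha'_j>0$. Thus a coefficient which is zero at the beginning of this round is positive from $B$ rounds later onwards.

If more than $nB$ rounds were completed, rounds $1,B+1,\dots,nB+1$ would supply $n+1$ distinct indices, which is impossible.

## 3. Comparison with Wolfe's method

We use the conic form of Wolfe's method, found in Lawson and Hanson [12] and Wilhelmsen [17]. It starts at $\alpha=0$. It inserts one index with the most negative $w_j$, performs Steps 3 and 4, and repeats until $w\ge0$.

**Theorem 5.** *On the problem of any graph, with columns as in (3), the conic form of Wolfe's method makes at most $n$ insertions and no deletion. On the problems of Theorem 2 it makes $5d+1$ insertions.*

**Proof.** The first index inserted is $a$. While some $u_h$ is missing, that variable has derivative $-1$, and every $v_g$ has derivative greater than $-1$ by Lemma 1(iii). So all the $u_h$ are inserted next, each with coefficient 1, and the current set becomes $I(\emptyset)$.

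At $I(S)$, Lemma 1(iii) shows that the method inserts $z_j$ for the free vertex $j$ of least number. Inductively, $j$ exceeds all members of $S$. Hence $S\cup\{j\}$ is a state, nothing is deleted, and all vertices still free exceed $j$.

In the graph of Theorem 2 the vertices chosen are $q_d,\dots,q_1$. This gives $1+4d+d$ insertions.

The insertion rule just used depends on the lengths of the columns. Under any positive scaling, however, the same insertions remain an admissible run of Wolfe's method. The counts in Table 1 are those of Theorems 2 and 5, not measurements.

**Table 1.** Work on the problems of Theorem 2

| Order $n$ | Insertions by Wolfe's method | Rounds of the routine, under any rule |
|---|---|---|
| 41 | 26 | 62 |
| 81 | 51 | 2 046 |
| 161 | 101 | 2 097 150 |
| 321 | 201 | 2 199 023 255 550 |

Such behavior is unlikely in the experiments of [14], where the entries of $A$ were drawn uniformly from $[-\frac12,\frac12]$. For independent entries with this distribution, Rudelson and Vershynin [15] show that the least singular value is at most $tn^{-1/2}$ with probability at most $Ct+c^n$, for constants $C>0$ and $0<c<1$. The columns have length at most $\sqrt n/2$, so outside this event $\lambda\ge4t^2/n^2$ after scaling. For $0<t\le1$, Theorem 4 then bounds every execution, for every $b$, by $O(n^5t^{-2}\log(2n/t))$ rounds.
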